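\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\Int}{Int}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Ln}{{\mathcal L}_n}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Undecidability and Tower-Type Running Times\\ in Iterated Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Iterated linear optimization rounds a matrix in the elliptope by
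repeatedly maximizing the inner product with the current iterate.  We
study the basin of starting points that are rounded to a given vertex.
We prove that a subset of the open unit cube is a projection of a
rational slice of such a basin, in some elliptope, if and only if it is
the union of a computably enumerable family of open rational boxes.  In
particular, there is a fixed elliptope in which it is undecidable
whether a given rational polytope meets the basin of a vertex.  We also
construct max-cut instances with $2^{2h+1}$ nodes and polynomially
bounded integer weights on which the exact iteration reaches a cut, but
needs a number of steps that is at least a tower of twos of height $h$.
In both constructions every optimization step has a unique solution.
\end{abstract}

\section{Introduction}

Iterated linear optimization is a deterministic rounding method for the
semidefinite programming (SDP) relaxation of max-cut, proposed by
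Felzenszwalb, Klivans and Paul \cite{FKP}.  The feasible region of the
relaxation is the elliptope $\Ln$, whose vertices encode cuts
(\cite{GW,LP}).  The method replaces $X \in \Ln$ by a maximizer $T(X)$
of $X \cdot Y$ over $Y \in \Ln$, and repeats.  The authors of \cite{FKP}
proved that a fixed point attracts a neighborhood exactly when it is a
vertex.  They ended by asking for an understanding of the basin $S(V)$
of starting points that lead to a given vertex $V$.  This amounts to
asking what the rounding method computes.  The points that arrive in one
step are described by a linear matrix inequality (see, e.g.,
\cite{CHS}), and in experiments with a $k$-way version the process
stopped within ten steps (\cite{clustering}).  One might therefore
expect $S(V)$ to consist of a small number of semialgebraic pieces.

We show that the basins are as complicated as their definition allows.
A basin is an increasing union of open semialgebraic sets, so a
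projection of a rational slice of it can be exhausted by a computable
list of boxes.  In Theorem~\ref{thm:universal} we prove that there is no
other restriction.  It follows that for some fixed $n$ no algorithm can
decide whether a rational polytope in $\Ln$ meets $S(V)$,
Corollary~\ref{cor:undecidable}.  Already in ${\mathcal L}_{24}$ a line
segment can alternate between two basins infinitely often.  We also
consider a single starting point.  In Theorem~\ref{thm:tower} we show
that the number of steps needed to reach a vertex can be finite and yet
exceed a tower of twos of height about $\frac12 \log_2 n$.  So no
elementary function of the input size bounds the length of the runs that
succeed.  None of these results relies on ties.  They are worst case
results about exact arithmetic, and make no claim about random starting
points.

Work since \cite{FKP} has addressed limit points and asymptotic rates
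for general convex maximization (\cite{AK,FL}), and the symmetries and
fixed points of the iteration in the elliptope (\cite{Lee}).  We know of
no published description of the basins.  Undecidable basins are known
for dynamical systems that are designed to simulate Turing machines
(see, e.g., \cite{Moore,GZ}).  In our setting the map is given in
advance and increases the norm, and we can only choose the starting
points.  The proofs use symmetry reduction and product rules for SDPs
(\cite{GP,MS}), and Richardson's idea of encoding Diophantine equations
by approximate integers (\cite{Richardson}).  The main work is to find
the integers in the boundary of a basin.  The principle that discrete
sets of reals tend to define the integers is familiar in model theory
(see, e.g., \cite{Hieronymi}), but we need a version that uses only
existential quantifiers and open conditions.

\section{Iterated Optimization}

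The elliptope $\Ln$ is the set of positive semidefinite $n \times n$
matrices with unit diagonal.  Its vertices are the matrices $vv^\top$
with $v \in \{-1,1\}^n$.  We use the Frobenius inner product and norm.
For a symmetric matrix $M$ let
$$T(M) = \argmax_{Y \in \Ln} \, M \cdot Y.$$
This set does not change if we multiply $M$ by a positive number or
alter its diagonal.  A \emph{trajectory} is a sequence in $\Ln$ with
$X_{k+1} \in T(X_k)$.

\begin{definition}
The \emph{basin} $S(V)$ of a vertex $V$ is the set of $X \in \Ln$ such
that every trajectory from $X$ converges to $V$.
\end{definition}

We use two facts from \cite{FKP}.  First, the norm is non-decreasing
along a trajectory, and every limit point $X$ satisfies $X \in T(X)$.
Second, if $V$ is a vertex and $X \in \Ln$ has $\|X-V\|<1$, then
$T(X)=\{V\}$.  Hence a trajectory that converges to a vertex reaches it.

\subsection{Iteration on stochastic matrices}

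Our constructions take place in a family of matrices on which $T$ acts
by matrix scaling.  Roots, powers and quotients of vectors are taken
entrywise, $\circ$ is the entrywise product, and $P_j$ is the $j$-th
column of a matrix $P$.

\begin{definition}
A nonnegative $m \times r$ matrix is \emph{admissible} if its nonzero
columns are linearly independent and some row is positive in all of
these columns.  A \emph{state} is an admissible matrix whose rows sum
to $1$.
\end{definition}

For $1 \le j \le r$ let $\chi_j$ be the vector indexed by
$\sigma \in \{-1,1\}^r$ with $\chi_j(\sigma)=\sigma_j$.  These vectors
are orthogonal and have squared norm $2^r$.  Let $n=m2^r$.  A tuple
$G=(G_1,\ldots,G_r)$ of symmetric $m \times m$ matrices defines the
$n \times n$ matrix
$$\hat G = \sum_j G_j \otimes \chi_j\chi_j^\top.$$
For a state $\pi$ let $X(\pi)=\hat G$, where
$G_j=\sqrt{\pi_j}\sqrt{\pi_j}^{\,\top}$.  This is the Gram matrix of the
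unit vectors $(\pm\sqrt{\pi_{i,1}},\ldots,\pm\sqrt{\pi_{i,r}})$, so it
lies in $\Ln$.  It determines $\pi$, and it is a vertex exactly when
$\pi$ has a single nonzero column $j$.  We call this vertex $V_j$.  If
$c_1,\ldots,c_r$ are the column sums of $\pi$ then
\begin{equation}
\|X(\pi)\|^2 = 4^r \sum_j c_j^2.
\label{eqn:norm}
\end{equation}

\begin{definition}
A tuple $G$ is \emph{regular} if there are a diagonal matrix
$D \succ 0$, an admissible matrix $P$ and a vector $b \ge 0$ with
$Pb=\one$, such that for every $j$ we have $D-G_j \succcurlyeq 0$ and
$\ker(D-G_j)$ is spanned by $\sqrt{P_j}$ (which may be zero).  In this
case $P\diag(b)$ is the \emph{state of $G$}.
\end{definition}

\begin{lemma}
If $G$ is regular with state $\pi$ then $T(\hat G)=\{X(\pi)\}$.  In
particular the state of $G$ is unique.
\label{lem:lift}
\end{lemma}
\begin{proof}
Let $Z=2^r D \otimes I-\hat G$.  It acts as $2^r(D-G_j)$ on
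$\reals^m \otimes \chi_j$, and as $2^rD \otimes I$ on the orthogonal
complement of these subspaces.  So $Z \succcurlyeq 0$, and its kernel is
spanned by the vectors $z_j=\sqrt{P_j} \otimes \chi_j$ with
$P_j \neq 0$.  On $\Ln$ the function $\hat G \cdot Y$ is a constant
minus $Z \cdot Y$.  Since $X(\pi)=\sum_j b_jz_jz_j^\top$, the maximizers
are the $Y \in \Ln$ with $ZY=0$, and $X(\pi)$ is one of them.

Any maximizer has the form $\sum_{j,l}A_{j,l}z_jz_l^\top$ with $A$
symmetric.  Its diagonal entries give
$$\sum_{j,l}A_{j,l}\sqrt{P_{i,j}P_{i,l}}\,\sigma_j\sigma_l=1
\qquad \textrm{for all } i \textrm{ and } \sigma.$$
The functions $1$ and $\sigma_j\sigma_l$ with $j<l$ are linearly
independent.  Using a row that is positive in all nonzero columns we see
that $A$ is diagonal.  Then $\sum_j A_{j,j}P_j=\one$, and independence
of the columns gives $A_{j,j}=b_j$.
\end{proof}

For a state $\pi$ and a vector $a \ge 0$ with $\pi a>0$, let $\pi[a]$ be
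the state obtained by multiplying column $j$ by $a_j$ and then
normalizing the rows.

\begin{lemma}
For every state $\pi$ there are vectors $w>0$ and $b \ge 0$ such that
\begin{equation}
\pi b = 1/w^2, \qquad \pi^\top w \le \one, \qquad
(\pi^\top w)_j=1 \textrm{ whenever } b_j>0.
\label{eqn:kkt}
\end{equation}
For any such pair, $T(X(\pi))=\{X(\pi[b])\}$.
\label{lem:step}
\end{lemma}
\begin{proof}
The function $2\sum_i\sqrt{(\pi b)_i}-\sum_j b_j$ attains its maximum
over $b \ge 0$.  At a maximizer $\pi b>0$, because the square root has
infinite slope at zero.  The optimality conditions are (\ref{eqn:kkt}).

Now let $D=\diag(1/w)$.  Since $(\pi^\top w)_j \le 1$, the matrix
$D-\sqrt{\pi_j}\sqrt{\pi_j}^{\,\top}$ is positive semidefinite.  It is
singular exactly when $(\pi^\top w)_j=1$, and then its kernel is spanned
by $w \circ \sqrt{\pi_j}$.  Let $P_j=w^2 \circ \pi_j$ in this case and
$P_j=0$ otherwise.  Then $P$ is admissible and $P\diag(b)=\pi[b]$, so
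Lemma~\ref{lem:lift} applies.
\end{proof}

We write $F(\pi)=\pi[b]$.  The trajectory from $X(\pi)$ is unique and is
given by the iterates of $F$.  The map $F$ is semialgebraic.  It is also
continuous on the set of states, because the graph of $T$ is closed.

Let $J$ be the all-ones matrix.  We have $J \cdot Y \ge 0$ on $\Ln$ and
$J \cdot X(\pi)=0$.  Therefore if $M \in \Ln$ and $T(M)=\{X(\pi)\}$,
then $X(\pi)$ is the unique solution of the max-cut relaxation with the
nonnegative weights $J-M$.  In this way all of our starting points can
be viewed as max-cut instances.

\subsection{Winning columns}

A zero column remains zero under $F$.  We say that column $j$
\emph{wins} from $\pi$ if it is the only nonzero column of some iterate,
that is, if $X(\pi) \in S(V_j)$.  This is an open condition on $\pi$.

\begin{lemma}
Let $\pi$ be a state whose nonzero columns are positive.
\begin{itemize}
\item[(a)] $F(\pi)=\pi$ if and only if the nonzero columns have equal
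  sums.
\item[(b)] If there are two nonzero columns and their sums differ, the
  one with the larger sum wins.
\item[(c)] If $\pi$ is positive and its column sums are not all equal,
  there is an $N$ such that $F^N(\pi')$ has a zero column for every
  state $\pi'$ near $\pi$.
\end{itemize}
\label{lem:win}
\end{lemma}
\begin{proof}
If $F(\pi)=\pi$ then $w_i^2b_j=1$ for every row $i$ and nonzero column
$j$.  So $w$ is constant, and (\ref{eqn:kkt}) shows that the sums are
equal.  Conversely, if they all equal $c$ we can take $w=\one/c$ and
$b_j=c^2$ on the nonzero columns.  This proves (a).

For part (b), the states $\pi[a]$ form a closed interval, parametrized
by the sum $c \in [0,m]$ of the column that is larger in $\pi$.  The
fixed points are $0$, $m/2$ and $m$, and by (\ref{eqn:norm}) the norm
has its unique minimum at $m/2$.  The image of $(m/2,m]$ under $F$ is
connected, contains $m$ and avoids $m/2$.  So the trajectory stays in
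$(m/2,m]$, and its only possible limit point is $m$.

For part (c), the states $\pi[a]$ form a compact set, so the iterates
have a limit point that is fixed.  Its norm is at least that of $\pi$.
By (a) and (\ref{eqn:norm}) it must have a zero column.  Hence in some
iterate a column $j$ is strictly smaller than a column $l$ in every
entry, and the same holds starting from any nearby state.  For such an
iterate $\rho$ we have $(\rho^\top w)_j<(\rho^\top w)_l \le 1$, so
column $j$ vanishes in the next step.
\end{proof}

\section{Number of Steps}

We begin with an example that acts as a timer.

\begin{example}[Timer]
Let $\pi$ have rows $(1,0)$ and $(1/u,1-1/u)$.  If $u>4$ then $F(\pi)$
has the same form, with $u$ replaced by $(u-2)^2/u>u-4$.  If
$1<u \le 4$ the second column vanishes.  So a vertex is reached after
about $u/4$ steps.
\end{example}

We now nest timers so that the setting of each one grows exponentially
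while the previous one runs.  A \emph{chain of height $h$} is a state
with nonzero columns $0,\ldots,h$ that is defined by numbers
$0=q_{-1}<q_0<\cdots<q_h$.  For $0 \le i \le h$ it has $\mu_i$ identical
rows of \emph{type $i$}, where
$$\mu_1=\mu_0, \qquad \mu_i=2\mu_{i-1} \textrm{ for } i \ge 2.$$
A row of type $i$ has entry $(q_j-q_{j-1})/q_i$ in each column
$j \le i$, and zeros elsewhere.  Let $u_i=q_i/q_{i-1}$ for
$1 \le i \le h$.

\begin{lemma}
Consider a chain of height $h \ge 1$ with $u_1>4N$ for an integer
$N \ge 1$, and with $u_i \ge 100$ for $i \ge 2$.  Iteration with $F$
keeps it a chain of height $h$ for at least $N$ steps, and eventually
turns it into a chain of height $h-1$.  If $h \ge 2$, the new chain has
$u_1>4 \cdot 2^N$ and $u_i \ge 100$ for $i \ge 2$.
\label{lem:chain}
\end{lemma}
\begin{proof}
We first compute one step, assuming only that $u_1>1$ and $u_i \ge 100$
for $i \ge 2$.  Let $e_i=1/(u_i-1)$ and $e_{h+1}=0$.  Define
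$$e^*=\frac{\sqrt{u_1}+e_2}{u_1+\sqrt{u_1}}<1, \qquad
\alpha=\min(e_1,e^*),$$
$$W_0=1-\alpha, \qquad W_1=u_1\alpha-e_2, \qquad
W_i=1+e_i-e_{i+1} \textrm{ for } i \ge 2.$$
For $i \ge 2$ we have $98/99 \le W_i \le 100/99$.  If $\alpha=e_1$ then
$W_1=1+e_1-e_2 \ge 98/99$.  If $\alpha=e^*$ then
$W_1=(u_1-e_2)/(\sqrt{u_1}+1) \ge 49/99$.

Let $w$ equal $W_i/\mu_i$ on the rows of type $i$.  Then
$(\pi^\top w)_j=(q_j-q_{j-1})\sum_{i \ge j}W_i/q_i$.  These sums
telescope, because $(1+e_i)/q_i=e_i/q_{i-1}=1/(q_i-q_{i-1})$.  We obtain
$(\pi^\top w)_j=1$ for $j \neq 1$ and $(\pi^\top w)_1=\alpha/e_1 \le 1$.

Let $q_i'=q_i\mu_i^2/W_i^2$ and $q'_{-1}=0$.  The equation
$\pi b=1/w^2$ is solved by $b_j=(q_j'-q_{j-1}')/(q_j-q_{j-1})$.  The new
ratios are
$$u_1'=u_1(W_0/W_1)^2, \qquad
u_i'=4u_i(W_{i-1}/W_i)^2 \textrm{ for } i \ge 2.$$
The inequality $\alpha \le e^*$ is equivalent to $u_1' \ge 1$, and
equality holds in both or neither.  There are two cases.
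\begin{itemize}
\item If $e_1<e^*$ then $u_1'>1$, and $u_i' \ge 3u_i$ for $i \ge 2$.
\item If $e_1 \ge e^*$ then $u_1'=1$, $u_2' \ge 0.9u_2$, and
  $u_i' \ge 3u_i$ for $i \ge 3$.
\end{itemize}
In both cases $b \ge 0$ and (\ref{eqn:kkt}) holds.  In the first case
$F(\pi)$ is the chain defined by $q'$.  In the second case column $1$
vanishes and types $0$ and $1$ merge.  The merged type has
$2\mu_0=\mu_2$ rows, so $F(\pi)$ is a chain of height $h-1$.

If $u_1>4$ then $e_1<1/(\sqrt{u_1}+1) \le e^*$, and
$$u_1' \ge u_1\left(\frac{1-e_1}{1+e_1}\right)^2
=\frac{(u_1-2)^2}{u_1}>u_1-4.$$
So the first case occurs at least $N$ times.

Suppose it occurs forever.  Then $e_2$ decays geometrically, and
$u_1' \le u_1(1-e_1)^2/(1-e_2)^2$ shows that $u_1$ is bounded.  Hence
$e_1$ is bounded away from zero, and the same inequality gives
$u_1 \to 0$.  This contradicts $u_1>1$.  So the second case eventually
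occurs, and the first ratio of the new chain is at least
$90 \cdot 3^N>4 \cdot 2^N$.
\end{proof}

Let $\tow(1)=2$ and $\tow(h+1)=2^{\tow(h)}$.

\begin{theorem}
Let $h \ge 1$ and $n=2^{2h+1}$.  There is a max-cut instance on $n$
nodes, with integer weights between $0$ and $n^4$, whose SDP relaxation
has a unique solution.  The trajectory from this solution is unique and
reaches a vertex, but takes at least $\tow(h)$ steps to do so.
\label{thm:tower}
\end{theorem}
\begin{proof}
Let $\pi$ be the chain of height $h$ with $\mu_0=1$ and $q_i=100^i$.  It
has $2^h$ rows and $h+1$ columns, so $X(\pi) \in \Ln$.  An entry of
$X(\pi)$ between types $i$ and $i'$ is an integer divided by
$10^{i+i'}$.  So the weights $100^h(J-X(\pi))$ are integers between $0$
and $2 \cdot 100^h \le n^4$.  The unique solution of the relaxation is
$X(F(\pi))$.

Apply Lemma~\ref{lem:chain} repeatedly, with
$N=\tow(1),\ldots,\tow(h)$.  The iteration from $\pi$ arrives at a chain
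of height $0$, which is a vertex, after more than $\tow(h)$ steps.
\end{proof}

\section{Basins}

We now turn to the shape of the basins.  In Section~\ref{sec:tests} we
show that membership in a basin can check any finite list of strict
polynomial inequalities.  In Section~\ref{sec:osc} we find a boundary
between basins that oscillates with an adjustable period.  In
Section~\ref{sec:universal} we combine the two to obtain the integers.

\subsection{Tests}
\label{sec:tests}

\begin{definition}
A \emph{test} on a compact rational box $Q$ is a rational affine map
$x \mapsto G(x)$, with $G(x)$ regular for all $x \in Q$, together with a
column $j$.  It \emph{accepts} $x$ if column $j$ wins from the state of
$G(x)$.
\end{definition}

A test can be composed with a rational affine map between boxes.  The
next lemma uses the fact that one optimization step turns a Kronecker
sum, which is affine, into a Kronecker product.

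\begin{lemma}
Given two tests on $Q$, there is a test that accepts exactly the points
accepted by both.
\label{lem:and}
\end{lemma}
\begin{proof}
Let $G$ and $G'$ be regular, with data $(D,P,b)$ and $(D',P',b')$ and
states $\pi$ and $\pi'$.  Consider the tuple
$G''_{(j,l)}=G_j \otimes I+I \otimes G'_l$, and let
$D''=D \otimes I+I \otimes D'$.  Then
$$D''-G''_{(j,l)}=(D-G_j) \otimes I+I \otimes (D'-G'_l)$$
is positive semidefinite, with kernel
$\ker(D-G_j) \otimes \ker(D'-G'_l)$.  Since $P \otimes P'$ is
admissible, $G''$ is regular with state $\pi \otimes \pi'$.

The conditions (\ref{eqn:kkt}) are preserved by Kronecker products, so
$F(\pi \otimes \pi')=F(\pi) \otimes F(\pi')$.  Therefore column $(j,l)$
wins from $\pi \otimes \pi'$ exactly when $j$ wins from $\pi$ and $l$
wins from $\pi'$.
\end{proof}

\begin{lemma}
On any compact rational box in the $(s,t)$ plane, each of the conditions
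$t>s^2$ and $t<s^2$ defines the set accepted by a test.
\label{lem:parabola}
\end{lemma}
\begin{proof}
Consider
$$G_1=\begin{pmatrix} 2y & z \\ z & 2x \end{pmatrix}, \qquad
G_2=\begin{pmatrix} x & 2z \\ 2z & y \end{pmatrix},$$
first with $z=1$ and $(x,y)$ near $(2,\frac12)$.  There is a diagonal
$D$ with $(1,\rho_j) \in \ker(D-G_j)$ for $j=1,2$ exactly when
$$2y-x=2\rho_2-\rho_1, \qquad 2x-y=2/\rho_2-1/\rho_1.$$
These equations define a map $(\rho_1,\rho_2) \mapsto (x,y)$ that fixes
every point of the hyperbola $\rho_1\rho_2=1$.  It is a local
diffeomorphism at $(2,\frac12)$, where the right hand sides have
Jacobian determinant $15/2$.  So we can solve for $\rho_1>1>\rho_2>0$,
and the two sides of $xy=1$ correspond to the two sides of
$\rho_1\rho_2=1$, in some order.

We have $D \succ 0$.  Each $D-G_j$ has a negative off-diagonal entry and
a positive kernel vector, so it is positive semidefinite of rank $1$.
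Hence $G$ is regular with $P_j=(1,\rho_j^2)$ and
$b_1=1-b_2=(1-\rho_2^2)/(\rho_1^2-\rho_2^2)$.  The first column of its
state has sum
$$b_1(1+\rho_1^2)=1+\frac{1-\rho_1^2\rho_2^2}{\rho_1^2-\rho_2^2}.$$
By Lemma~\ref{lem:win} one column wins exactly when $xy>1$, and the
other exactly when $xy<1$.

By scaling, for $(x,y,z)$ near $(4,1,2)$ the winner is given by the sign
of $xy-z^2$.  Now substitute $x=4$, $y=1+2\delta s+\delta^2t$ and
$z=2+2\delta s$ for a small rational $\delta>0$.  Then
$xy-z^2=4\delta^2(t-s^2)$.
\end{proof}

\begin{proposition}
Let $g$ be a rational polynomial on a compact rational box $Q$.  There
is a test on a box $Q \times Q'$ such that $g(x)>0$ if and only if some
point of $\{x\} \times Q'$ is accepted.
\label{prop:poly}
\end{proposition}
\begin{proof}
Since $4ab=(a+b)^2-(a-b)^2$, we can compute $g$ by a sequence of
assignments $z_i=\ell_i(x,z_1,\ldots,z_{i-1})^2$ followed by
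$g(x)=\ell(x,z)$, where $\ell$ and the $\ell_i$ are rational affine
functions.  Let $z$ range over a rational box that contains the exact
values.  By induction there is an integer $C$ such that
$|z_i-\ell_i^2|<\eta$ for all $i$ implies
$|\ell(x,z)-g(x)| \le C\eta$.  So $g(x)>0$ exactly when there are $z$
and $\eta \in [0,1]$ with
$$z_i-\eta<\ell_i^2<z_i+\eta \textrm{ for all } i, \qquad
\ell(x,z)-C\eta>0.$$
Each inequality compares an affine function with the square of an affine
function.  Now apply Lemmas~\ref{lem:and} and~\ref{lem:parabola}.
\end{proof}

\subsection{An oscillating boundary}
\label{sec:osc}

Let $p$ be a positive, invertible, doubly stochastic $3 \times 3$
matrix, and let $\Sigma=\{a \ge 0 \,|\, a_1+a_2+a_3=3\}$.  Then
$F(p[a])=p[f_p(a)]$ for a continuous map $f_p:\Sigma \to \Sigma$ that
fixes $\one$.  If $f_p(a)$ is positive, the inequalities in
(\ref{eqn:kkt}) are equalities.  Solving them gives the rational formula
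\begin{equation}
f_p(a) \;\propto\;
p^{-1}\left(\frac{1}{(pa) \circ \bigl(p^{-\top}(1/a)\bigr)^2}\right).
\label{eqn:rational}
\end{equation}
So the derivative of $f_p$ at $\one$ is $2(p^\top p)^{-1}-I$, acting on
the plane $H=\one^\perp$.

Now let $p$ be circulant.  Then $p^\top p$ acts on $H$ as a scalar in
$(0,1)$, so the derivative is a scalar $\lambda=\lambda(p)>1$.  We use
the classical linearization of Koenigs and Poincar\'e.  Let $g$ be the
local inverse of $f_p$.  On a small complex neighborhood it contracts by
a factor $\gamma$ with $\gamma^2|\lambda|<1$.  Consecutive terms of
$\lambda^k(g^k(a)-\one)$ differ by $O(|\lambda|^k\gamma^{2k})$, so this
sequence converges, locally uniformly in $a$ and in the circulant $p$.
The inverse of the limit is a map $\Psi_p$, analytic in $p$ and in small
$z \in H$, with
$$\Psi_p(z)=\one+z+O(\|z\|^2), \qquad f_p(\Psi_p(z))=\Psi_p(\lambda z).$$

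For a nonzero $v \in H$ and a small $s_0$ define the curve of states
$$\Gamma_{p,v}(s)=p[\Psi_p(sv)], \qquad 0<s \le s_0.$$
We have $F(\Gamma_{p,v}(s/\lambda))=\Gamma_{p,v}(s)$, so the outcome
along the curve depends only on $\log_\lambda s$ modulo $1$.  If
$a \neq \one$ and $a_j$ is its largest entry, then column $j$ of $p[a]$
has sum $\sum_i p_{i,j}a_j/(pa)_i>1$.  So Lemma~\ref{lem:win}(c) applies
at every point of the curve.

If $F$ came from a flow, we would expect the outcome to be constant on
each curve.  We rule this out by analytic continuation, in the spirit of
Ushiki's argument for the splitting of separatrices \cite{Ushiki}.

\begin{lemma}
Let $p$ be a positive circulant stochastic matrix whose first row is
sufficiently close to $(\frac23,\frac13,0)$.
\begin{itemize}
\item[(a)] For every $v \neq 0$, every interval of positive length in
  $(0,s_0]$ contains an $s$ such that some column wins from
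  $\Gamma_{p,v}(s)$.
\item[(b)] There is a rational $v \in H$ such that two different columns
  win at points of $\Gamma_{p,v}$.
\end{itemize}
\label{lem:ray}
\end{lemma}
\begin{proof}
Suppose no column wins on a compact interval of positive length.  By
Lemma~\ref{lem:win}(c) and compactness, there is a largest $k$ such that
$a(s)=f_p^k(\Psi_p(sv))$ is positive somewhere on the interval.  Pass to
a subinterval on which it is positive.  There $f_p(a(s))$ lies on the
boundary of $\Sigma$.  By Lemma~\ref{lem:win} each edge of $\Sigma$ has
exactly one point with no winner.  So $f_p(a(s))$ is a constant $a^*$,
and by cyclic symmetry we can assume $a^*_3=0$.

For the step from $a=a(s)$ to $a^*$, the vector $w$ in (\ref{eqn:kkt})
is proportional to $\sqrt{(pa)/(pa^*)}$.  The equalities for columns $1$
and $2$ give
\begin{equation}
\sum_{i=1}^3
\frac{p_{i,1}a_1-p_{i,2}a_2}{\sqrt{(pa)_i\,(pa^*)_i}}=0.
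\label{eqn:wall}
\end{equation}
Let $E(a)$ be the product of the eight sums obtained by choosing a sign
for each of these three terms.  It is a rational function of $a$.
Compose it with the $k$-th iterate of the rational map
(\ref{eqn:rational}).  The result is a rational function that is defined
at $\one$, and is defined and zero at $\Psi_p(sv)$ for $s$ in the
subinterval.  Its numerator, evaluated at $\Psi_p(sv)$, is analytic on
$[0,s_0]$.  So it also vanishes at $s=0$, and $E(\one)=0$.

Now let the rows of $p$ tend to $(\frac23,\frac13,0)$,
$(0,\frac23,\frac13)$ and $(\frac13,0,\frac23)$.  The first column sum
of $p[(a_1,a_2,0)]$ is strictly increasing in $a_1/a_2$, also in the
limit, so $a^*$ tends to $(1,2,0)$.  At $a=\one$ the three terms of
(\ref{eqn:wall}) tend to a positive multiple of $(\frac12,-1,1)$.  Since
$\pm\frac12\pm1\pm1 \neq 0$, we have $E(\one) \neq 0$ near the limit.
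This contradiction proves (a).

For part (b), let $U_j$ be the set of nonzero $v \in H$ such that column
$j$ wins somewhere on $\Gamma_{p,v}$.  These three sets are open, and by
(a) they cover the connected set $H \setminus \{0\}$.  They are permuted
cyclically by the symmetry of $p$, so none is empty.  Hence two of them
intersect, and the intersection contains a rational point.
\end{proof}

We next transfer the oscillation to an affine family in which $\lambda$
varies.  We use the following facts about globally subanalytic sets
(see \cite{DM}).  They include the semialgebraic sets and the graphs of
analytic functions restricted to compact boxes, and they are closed
under first order definitions.  In a family of such subsets of $\reals$,
each member is a union of a uniformly bounded number of intervals and
points.  If $\omega \ge 0$ is a globally subanalytic function with
$\omega(\eta) \to 0$ as $\eta \to 0^+$, then
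$\omega(\eta) \le \eta^\kappa$ for some $\kappa>0$ and all small $\eta$.

\begin{proposition}
There is a rational affine family $G(\theta,t)$ of regular tuples, with
$m=r=3$, on a rational box $[0,1] \times [0,t_0]$, together with a
non-constant continuous function $\lambda(\theta)>1$ and positive
constants $L$, $\kappa$, $\eta_0$, such that the following hold for
every $\theta$.
\begin{itemize}
\item[(a)] There are $s>0$ and columns $j \neq j'$ such that, for each
  small $\epsilon>0$ and all sufficiently large integers $k$, column $j$
  wins at $t=(1-\epsilon)s\lambda(\theta)^{-k}$ and column $j'$ wins at
  $t=(1+\epsilon)s\lambda(\theta)^{-k}$.
\item[(b)] For $0<\eta<\eta_0$ there are $L$ arcs of length
  $\eta^\kappa$ in $\reals/\ints$ that contain $\log_{\lambda(\theta)}t$
  for every $t \in (0,\eta)$ at which no column wins.
\end{itemize}
\label{prop:osc}
\end{proposition}
\begin{proof}
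Rational points are dense in the unit sphere, so we can choose $p$ as in
Lemma~\ref{lem:ray} with the vectors $\xi_j=\sqrt{p_j}$ rational.  Let
$v$ be given by part (b) of that lemma.

Every tuple $G$ near $(\xi_j\xi_j^\top)_j$ is regular, and its state
depends analytically on $G$.  To see this, note that the least
eigenvalue of $D-\xi_j\xi_j^\top$ at $D=I$ is zero and simple.  Its
derivative in $D_{i,i}$ is $p_{i,j}$.  Since $p$ is invertible, the
implicit function theorem gives an analytic $D(G)$ that keeps all three
least eigenvalues zero.  The squares of the unit kernel vectors form a
matrix $P$ near $p$, and $b=P^{-1}\one$ is near $\one$.

Similarly, a state near $p$ can be written as $q[a]$, where $q$ is
doubly stochastic, $a \in \Sigma$, and both depend analytically on the
state.  This is because the derivative of the column sums of $p[a]$ at
$a=\one$ is $I-p^\top p$, which is invertible on $H$.

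Choose a second circulant stochastic matrix $\tilde p$ close to $p$,
with $\tilde\xi_j=\sqrt{\tilde p_j}$ rational and
$\lambda(\tilde p) \neq \lambda(p)$.  Define
$$G_j(\theta,t)=(1-\theta+tv_j)\,\xi_j\xi_j^\top
+\theta\,\tilde\xi_j\tilde\xi_j^\top.$$
For a small rational $t_0$ these tuples are regular.  Let
$\pi(\theta,t)$ be their states.  By symmetry and uniqueness
$p_\theta=\pi(\theta,0)$ is circulant.  It equals $p$ at $\theta=0$ and
$\tilde p$ at $\theta=1$, so $\lambda(\theta)=\lambda(p_\theta)$ is not
constant.  We have $\pi(\theta,t)=q[a]$ with
$$q=p_\theta+O(t), \qquad a=\one+t\,v(\theta)+O(t^2),$$
where $v(\theta) \in H$ is analytic in $\theta$.  At $\theta=0$ the
computation in Lemma~\ref{lem:step} gives the state $p[b]$, where
$pb=1/w^2$ and $p^\top w=1/(\one+tv)$.  So $v(0)=2(p^\top p)^{-1}v$,
which is a positive multiple of $v$.  If $\tilde p$ is close enough to
$p$ then $(p_\theta,v(\theta))$ is close to $(p,v(0))$ for all $\theta$.
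Hence Lemma~\ref{lem:ray}(a) applies to every curve
$\Gamma_\theta=\Gamma_{p_\theta,v(\theta)}$, and two different columns
win along each of them.

Write $\lambda=\lambda(\theta)$.  We claim that if $s_0$ is small,
$0<s \le s_0$ and $t=s\lambda^{-k}$ with $k \ge 0$, then
\begin{equation}
\|F^k(\pi(\theta,t))-\Gamma_\theta(s)\|=O(t\log(1/t))
\label{eqn:shadow}
\end{equation}
as $t \to 0$, uniformly in $\theta$ and $s$.  Let
$\delta_i=\|f_q^i(a)-\Psi_{p_\theta}(\lambda^it\,v(\theta))\|$, so that
$\delta_0=O(t^2)$.  The maps $f_q$ and $f_{p_\theta}$ both fix $\one$,
so at a nearby point $a'$ they differ by $O(t\|a'-\one\|)$.  Therefore,
as long as $i<k$ and $\delta_i \le \lambda^it$,
$$\delta_{i+1} \le \lambda(1+C\lambda^it)\,\delta_i+C\lambda^it^2$$
for a constant $C$.  Since $\sum_{i \le k}\lambda^it$ is bounded, this
gives $\delta_i=O((i+1)\lambda^it^2)$.  As $k=O(\log(1/t))$, the
condition $\delta_i \le \lambda^it$ persists up to $i=k$ when $t$ is
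small, and (\ref{eqn:shadow}) follows.

Let $I_0=[s_0/\max_\theta\lambda(\theta),\,s_0]$.  The states
$\Gamma_\theta(s)$ with $s \in I_0$ form a compact set.  By
Lemma~\ref{lem:win}(c) it has a compact semialgebraic neighborhood of
positive states, each of which loses a column within a fixed number $N$
of steps.  Let ${\mathcal Z}$ be the set of states in this neighborhood
that have no winner.  It is closed.  It is also semialgebraic, since it
consists of the states for which $F^N$ has two nonzero columns with
equal sums.  So the sets
$$Y(\theta,\eta)=\{s \in I_0 \,|\,
\dist(\Gamma_\theta(s),{\mathcal Z}) \le \sqrt\eta\}$$
form a globally subanalytic family, and each has at most $L$ components
for some integer $L$.  Let $\omega(\eta)$ be the supremum over $\theta$
of the lengths of these components.  Then $\omega(\eta) \to 0$ as
$\eta \to 0$.  Otherwise compactness would give an arc of some
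$\Gamma_\theta$ inside ${\mathcal Z}$, contrary to
Lemma~\ref{lem:ray}(a).  So $\omega$ is bounded by a positive power of
$\eta$.

Suppose $\eta$ is small, $0<t<\eta$ and no column wins at $t$.  Write
$t=s\lambda^{-k}$ with $s \in I_0$.  By (\ref{eqn:shadow}) we have
$s \in Y(\theta,\eta)$.  Taking logarithms proves (b).

Finally, $Y(\theta,0)$ is finite.  By periodicity, the points of
$\Gamma_\theta$ with no winner can only accumulate at $s=0$.  The winner
is constant between consecutive such points, and two different winners
occur.  So there is an $s<s_0$ at which the winner changes.  Now (a)
follows from (\ref{eqn:shadow}), because winning is an open condition.
\end{proof}

Any affine family $\hat G(x)$ on a compact box can be moved into the
elliptope without changing $T$.  We multiply it by a small positive
rational number and replace its diagonal by ones.

\begin{example}[${\mathcal L}_{24}$]
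Fix $\theta$ in Proposition~\ref{prop:osc}.  Part (a) gives a line
segment in ${\mathcal L}_{24}$ that alternates infinitely often between
$S(V_j)$ and $S(V_{j'})$.  So these basins are not semialgebraic, and
are not definable in any o-minimal expansion of the real field.
\end{example}

\subsection{Universality}
\label{sec:universal}

There are only six ordered pairs of distinct columns.  So one pair
$(j,j')$ satisfies Proposition~\ref{prop:osc}(a) for all $\theta$ in a
set $\Theta$ such that $\lambda(\Theta)$ is infinite.  Let $B$ and $B'$
be the sets of $(\theta,t)$ at which $j$ and $j'$ win, respectively.
Each is the set accepted by a test.

By a \emph{system} we mean a finite list of conditions on real
variables, where each condition is a strict inequality between rational
polynomials, or states that a pair of variables lies in $B$ or in $B'$.
Some of the variables may be existentially quantified.

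The oscillation lets a system recognize the powers of $\lambda$.  We
recover the exponent $N$ from the relative change in $\lambda^N$ under a
small change in $\lambda$.

\begin{lemma}
There is a system $\Int(x,\epsilon)$ that holds whenever $x$ is a
positive integer and $0<\epsilon<1$, and that implies
$\dist(x,\ints)<\epsilon$.
\label{lem:int}
\end{lemma}
\begin{proof}
We can assume that $\eta_0<\frac12$ is rational and that $1/\kappa$ is
an integer.  Let $K=L!$.  The system $\Pow(\theta,\tau,\eta)$ states
that $\tau>0$, $0<\eta<\eta_0$, and there exist $t>0$ and
$t_i,t_i' \in (0,\eta)$ for $0 \le i \le L$ with
$$(\theta,t_i) \in B, \qquad (\theta,t_i') \in B', \qquad
(1-\eta)t\tau^i<t_i,\,t_i'<(1+\eta)t\tau^i.$$
By Proposition~\ref{prop:osc}(a) it holds whenever $\theta \in \Theta$,
$0<\eta<\eta_0$ and $\tau=\lambda(\theta)^{-N}$ for a positive integer
$N$.

Conversely, suppose it holds.  Between $t_i$ and $t_i'$ there is a point
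with no winner.  By Proposition~\ref{prop:osc}(b), two of these $L+1$
points have logarithms in the same arc.  So
$i\log_{\lambda(\theta)}\tau$ is within $O(\eta^\kappa)$ of an integer
for some $1 \le i \le L$, and
\begin{equation}
\dist\left(\log_{\lambda(\theta)}\tau,\tfrac1K\ints\right)
=O(\eta^\kappa).
\label{eqn:pow}
\end{equation}

Choose short open rational intervals $I$ and $I'$ such that
$\lambda(\Theta \cap I)$ is infinite, and such that
$1/\lambda(\theta) \in I'$ and
$|1+\log_{\lambda(\theta)}\ell|<1/(2K)$ for all
$\theta \in I \cap [0,1]$ and $\ell \in I'$.  Let $C$ be a large
integer.  The system $\Int(x,\epsilon)$ states that $0<\epsilon<1$, and
there exist $\theta,\theta' \in I$ and $\ell,\tau,\delta,\eta,y,z$ with
\begin{gather*}
\delta>0, \qquad y>0, \qquad \tau<1, \qquad \ell \in I', \qquad
\ell(1+\delta) \in I',\\
\Pow(\theta,\ell,\eta), \quad \Pow(\theta',\ell(1+\delta),\eta), \quad
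\Pow(\theta,\tau,\eta), \quad \Pow(\theta',\tau(1+y\delta),\eta),\\
\eta<\delta^{2/\kappa}, \qquad C\delta(1+y^2)<\epsilon\tau,\\
|x+z-Ky|<\epsilon/3, \qquad |z(z-1)\cdots(z-K+1)|<(\epsilon/3)^K.
\end{gather*}
Write $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$.

First let $x$ be a positive integer.  Write $x=KN-z$ with integers
$N \ge 1$ and $0 \le z<K$.  We can choose
$\theta,\theta' \in \Theta \cap I$ such that $\delta=\lambda/\lambda'-1$
is positive and arbitrarily small.  Take $\ell=1/\lambda$,
$\tau=\lambda^{-N}$ and $y=((1+\delta)^N-1)/\delta$.  As $\delta \to 0$
we have $y \to N$, while $\tau$ stays away from zero.  So all conditions
hold when $\delta$, and then $\eta$, are small.

Now suppose the system holds.  The implied constants below do not depend
on $C$.  By (\ref{eqn:pow}) and the choice of $I'$, both
$\log_\lambda\ell$ and $\log_{\lambda'}(\ell(1+\delta))$ equal
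$-1+O(\delta^2)$ when $C$ is large.  Hence
$$\log\lambda-\log\lambda'=\delta+O(\delta^2).$$
There are also $\nu,\nu' \in \frac1K\ints$ with
$$\log\tau=-\nu\log\lambda+O(\delta^2), \qquad
\log\tau+\log(1+y\delta)=-\nu'\log\lambda'+O(\delta^2).$$
In particular $\nu=O(1/\tau)$.  Subtracting, we find
$$(y-\nu)\delta=(\nu-\nu')\log\lambda'
+O\left(\delta^2(1+y^2)/\tau\right).$$
The left hand side and the error term are both $O(1/C)$.  For large $C$
this forces $\nu=\nu'$, and then $y-\nu=O(\epsilon/C)$.  So $Ky$ is
within $\epsilon/3$ of an integer.  The same is true of $z$, and
therefore $\dist(x,\ints)<\epsilon$.
\end{proof}

A set is \emph{effectively open} if it is the union of a computably
enumerable family of open rational boxes.  We can now characterize the
projections of slices of basins.

\begin{theorem}
A set $U \subseteq (0,1)^d$ is effectively open if and only if there are
integers $n$ and $k$, a vertex $V$ of $\Ln$ and a rational affine map
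$M:[0,1]^{d+k} \to \Ln$ such that
$$U=\{x \in (0,1)^d \,|\, M(x,z) \in S(V)
\textrm{ for some } z \in [0,1]^k\}.$$
Moreover, $M$ can be chosen so that every point of its image has a
unique trajectory.
\label{thm:universal}
\end{theorem}
\begin{proof}
First suppose $U$ has this form.  Let $S_N$ be the set of $X \in \Ln$
such that every trajectory from $X$ has $\|X_N-V\|<1$.  It is open in
$\Ln$, because the graph of $T$ on $\Ln$ is compact.  It is contained in
$S(V)$.  If $X$ lies in no $S_N$, a diagonal argument gives a trajectory
from $X$ that stays at distance at least $1$ from $V$.  So
$S(V)=\bigcup_N S_N$.  Replacing $S(V)$ by $S_N$ in the formula for $U$
gives an open set with a computable first order description.  By
Tarski's theorem we can list the rational boxes that it contains.  Doing
so for all $N$ shows that $U$ is effectively open.

Now suppose $U$ is effectively open.  Then it is the union of the boxes
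$\prod_i(a_i/N,b_i/N)$, where $(N,a,b)$ ranges over a computably
enumerable set $E$ of tuples of positive integers.  By the theorem of
Davis, Putnam, Robinson and Matiyasevich (see \cite{Davis}), there is an
integer polynomial $g$ such that $(N,a,b) \in E$ exactly when
$g(N,a,b,c)=0$ for some tuple $c$ of positive integers.  Consider the
system stating that $x \in (0,1)^d$, and there exist $\epsilon$ and a
real vector $y=(N,a,b,c)$ with
\begin{gather*}
y_l>\tfrac12 \textrm{ and } \Int(y_l,\epsilon) \textrm{ for all } l,
\qquad C\epsilon\Bigl(1+\sum_l y_l\Bigr)^{\deg g}<1,\\
|g(y)|<\tfrac12, \qquad
a_i+2\epsilon<Nx_i<b_i-2\epsilon \textrm{ for all } i.
\end{gather*}
If $x \in U$ it is satisfied by an integer vector $y$ and a small
$\epsilon$.  Conversely, given a solution, round $y$ to the nearest
integer vector.  Each entry moves by less than $\epsilon$ and remains
positive.  If the integer $C$ is large enough, $g$ changes by less than
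$\frac12$ and so becomes zero.  The last inequalities show that $x$ lies
in the corresponding box.  Thus the system defines $U$.

It remains to turn the system into a test.  Let $x$ range over
$[0,1]^d$.  The variables that occur in conditions involving $B$ or $B'$
range over $[0,1]$ or $[0,t_0]$.  Replace every other variable by
$u/(1-u^2)$ with $u \in [-1,1]$, add the inequality $u^2<1$, and clear
denominators.  All variables now range over a compact rational box.  By
Proposition~\ref{prop:poly} and Lemma~\ref{lem:and}, after adding and
rescaling variables there is a single test $(G,j)$ on $[0,1]^{d+k}$
whose accepted set projects onto $U$.

Let $M(x,z)$ be a small positive rational multiple of $\hat G(x,z)$ with
the diagonal replaced by ones, so that $M(x,z) \in \Ln$.  By
Lemmas~\ref{lem:lift} and~\ref{lem:step} its trajectory is unique, and
it reaches $V_j$ exactly when the test accepts $(x,z)$.
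\end{proof}

\begin{corollary}
There is an $n$ such that, for every vertex $V$ of $\Ln$, no algorithm
can decide whether the convex hull of a given finite set of rational
matrices in $\Ln$ meets $S(V)$.  This remains true under the promise
that every point of the convex hull has a unique trajectory.
\label{cor:undecidable}
\end{corollary}
\begin{proof}
Let $U$ be the union of the intervals $(\frac1{i+2},\frac1{i+1})$ over
those $i \ge 1$ for which the $i$-th Turing machine halts.
Theorem~\ref{thm:universal} gives a fixed $n$, $V$ and $M$.  Let $x_i$
be the midpoint of the $i$-th interval.  The polytope
$M(\{x_i\} \times [0,1]^k)$ meets $S(V)$ exactly when the $i$-th machine
halts.  Conjugation by diagonal sign matrices commutes with $T$ and is
transitive on the vertices, so the choice of $V$ does not matter.
\end{proof}

The dimension in Corollary~\ref{cor:undecidable} is very large, and we
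have not tried to find the smallest one.  The corollary concerns
polytopes of starting points.  For a single rational matrix, membership
in $S(V)$ can be confirmed by running the iteration, although
Theorem~\ref{thm:tower} shows that this can take a non-elementary number
of steps.  We do not know whether membership of a single rational matrix
is decidable.

\end{document}
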